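# Estimating Binary Response Models Between Median Independence and Full Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much precision is gained by imposing quantile independence at more quantiles? In the binary response model, one quantile gives the cube-root rate and full independence gives the root-$n$ rate. We study the minimax rate for the slope coefficients when quantile independence holds on an arbitrary compact set of levels $\mathcal T\subset(0,1)$. We assume upper and lower bounds on densities, but no further smoothness. If the values of the quantiles are known, we find the rate for every $\mathcal T$, and it is root-$n$ exactly when $\mathcal T$ has positive measure. If they are unknown, the answer is very different. We characterize the sets for which the rate remains $n^{-1/3+o(1)}$. They include sets containing 99% of all levels. For each $\alpha\in(3/7,1/2]$ we also characterize the sets for which the rate is $n^{-\alpha+o(1)}$. With $K$ equally spaced levels spanning a fixed interval, the rate is, up to factors $n^{o(1)}$, equal to $n^{-1/3}$ until $K$ reaches $n^{1/3}$, and then $1/K$ until $K$ reaches $n^{1/2}$. Suitably clustered levels instead give $(nK)^{-1/3}+n^{-1/2}$, which no other choice of $K$ levels can beat.

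## 1 Introduction

A long literature estimates the binary response model
$$Y=\mathbb 1(U\le V+Z'\theta)\tag{1}$$
without a parametric distribution for $U$. Two exogeneity assumptions anchor this literature. If one quantile of $U$ is independent of $X=(V,Z)$, the maximum score estimator converges at rate $n^{-1/3}$ (Manski 1975, 1985, Kim and Pollard 1990). If $U$ is fully independent of $X$, the rate $n^{-1/2}$ is attainable (Han 1987, Sherman 1993, Klein and Spady 1993). Full independence is quantile independence at every level. So how many levels, and which ones, account for the difference?

Masten and Poirier (2018) supply the framework for this question. They study $\mathcal T$-independence, which is quantile independence on a set of levels $\mathcal T$, and show that it is equivalent to an average value constraint on selection. Each added level further restricts selection on unobservables. Their results thus describe what a set of levels costs in credibility, and their conclusion proposes studying what the constraint delivers in discrete response models. In this paper we study what it delivers in precision. Under our assumptions, which bound densities above and below but impose no further smoothness, every nonempty $\mathcal T$ point identifies $\theta$. We therefore compare sets by their minimax rates.

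In section 2 we give a benchmark. If the values of the quantiles of $U$ are known, only the size of $\mathcal T$ matters, as measured by the length of its neighborhoods. Any set of positive measure then gives the root-$n$ rate.

In practice the quantiles are unknown, and a binary outcome locates them only to within about $n^{-1/3}$. We then cannot tell which observations fall in the small gaps of $\mathcal T$, where selection is allowed. Selection in those gaps can imitate a change in $\theta$. In section 3 we show that the relevant quantity is the average distance to $\mathcal T$ over windows of length $n^{-1/3}$. We give an estimator and a lower bound which together characterize every rate exponent in $(3/7,1/2]$.

In section 4 we characterize the opposite case. The rate remains $n^{-1/3+o(1)}$ if and only if every short interval, of length $r$ say, contains a gap of length $r^{1+o(1)}$. Sets of measure $0.99$ can have this property. For such a set, the regressors are randomly assigned within a subpopulation of mass $0.99$, and the information for $\theta$ is bounded away from zero. Yet no estimator improves on the worst-case rate of maximum score by any power of $n$.

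In section 5 we apply these results to the choice of levels. Fewer than $n^{1/3}$ equally spaced levels give no polynomial gain over one level. In contrast, $K\le n^{1/2}$ suitably clustered levels reduce the error by a factor of order $K^{1/3}$, which is the largest possible gain. This gives a statistical answer to the question, discussed by Manski (1988), of why some quantiles should be restricted rather than others.

### Related Literature

For a single quantile, Chamberlain (1986) showed that the information for $\theta$ is zero, and Mukherjee, Banerjee, and Ritov (2019) derived cube-root minimax bounds. Horowitz (1992, 1993) obtained faster optimal rates by adding smoothness. We hold smoothness fixed and vary the exogeneity assumption. Masten and Poirier (2018, 2022) study identification of treatment effects under $\mathcal T$-independence, but not rates of convergence.

The closest work with many quantiles is Kordas (2006) and Volgushev (2020), who let the slopes vary with the level. Volgushev shows that smoothed estimators at distinct levels are asymptotically independent. This suggests that pooling many levels should estimate a common slope much more precisely. Our results show that, in the worst case under our assumptions, this depends on where the levels are placed. Banerjee, Durot, and Sen (2019) found a related failure of uniform gains from averaging cube-root estimators across subsamples.

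Ritov and Bickel (1990) showed in other models that positive information does not guarantee a root-$n$ estimator. Our lower bounds use priors with matching moments, an idea we take from Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Lemma 3 is a variant of the mixture bounds of Birgé and Massart (1995) and Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009). The new step is to construct such priors by moving the gaps of $\mathcal T$.

## 2 The Model and a Benchmark

### 2.1 A Class of Binary Response Models

We observe $n$ iid copies of $(Y,X)$ from model (1), with $V\in\mathbb R$ and $Z\in\mathbb R^d$. The intercept is absorbed in $U$. Write $W=V+Z'\theta$, $w=v+z'\theta$, and $q_\tau=Q_U(\tau)$. The choice probability is
$$\pi(x)=\mathbb P(Y=1\mid X=x)=F_{U\mid X}(w\mid x).$$

Fix $\kappa\in(0,1/4]$ and $M\ge d+8/\kappa$. Throughout, $\mathcal T$ is a nonempty closed subset of $[\kappa,1-\kappa]$. A *gap* is any open interval disjoint from $\mathcal T$. Let $D(u)$ be the distance from $u$ to $\mathcal T$, and let $|A|$ be the Lebesgue measure of a set $A$.

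**Definition 1.** $U$ is *$\mathcal T$-independent* of $X$ if $F_{U\mid X}(q_\tau\mid x)=\tau$ for all $\tau\in\mathcal T$ and all $x$.

This is the definition of Masten and Poirier (2018), applied to the rank $F_U(U)$.

**Assumption A1.** Let $I=[q_{\min\mathcal T}-1/M,\ q_{\max\mathcal T}+1/M]$.

1. $\|\theta\|\le M$ and $I\subseteq[-M,M]$.
2. $\|Z\|\le1$, and the smallest eigenvalue of $\operatorname{var}(Z)$ is at least $1/M$.
3. For all $z$ and $x$, both $W\mid Z=z$ and $U\mid X=x$ have densities which are at most $M$ everywhere and at least $1/M$ on $I$.

Let $\mathcal P(\mathcal T)$ be the set of structures satisfying A1 and $\mathcal T$-independence.

**Definition 2.** The *minimax rate* $R_n(\mathcal T)$ is the infimum of those $r$ for which some estimator satisfies $\mathbb P(\|\hat\theta-\theta\|>r)\le1/4$ on all of $\mathcal P(\mathcal T)$. Define $R_n^*(\mathcal T)$ in the same way, but allow the estimator to use the values $(q_\tau)_{\tau\in\mathcal T}$.

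The letters $c$ and $C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $(\kappa,d,M)$ and on any subscript. The symbol $\asymp$ means equality up to such constants. Results hold once $n$ exceeds such a constant. In particular, $\mathcal T$ may vary with $n$ unless it is called fixed.

The average value constraint says that $f_{U\mid X}/f_U$ averages to one, with respect to $F_U$, between any two restricted quantiles. We use it through the inequality
$$|F_{U\mid X}(u\mid x)-F_U(u)|\le M^2D(F_U(u))\qquad\text{for }u\in I.\tag{2}$$
To verify (2), let $\tau\in\mathcal T$ be nearest to $F_U(u)$. Then $|u-q_\tau|\le MD(F_U(u))$, and the difference of the two cdfs is $M$-Lipschitz and vanishes at $q_\tau$.

### 2.2 Known Quantiles

Let $\mathcal T^\varepsilon=\{u:D(u)\le\varepsilon\}$, and let $\varepsilon_n$ be the unique solution of $n\varepsilon^2|\mathcal T^\varepsilon|=1$.

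**Theorem 1** (Known quantiles). $R_n^*(\mathcal T)\asymp\varepsilon_n$.

For fixed $\mathcal T$, this rate is $n^{-1/2}$ if and only if $|\mathcal T|>0$. If $|\mathcal T^\varepsilon|$ has order $\varepsilon^{1-s}$, so that $\mathcal T$ has Minkowski dimension $s$, the rate is $n^{-1/(3-s)}$.

When $|\mathcal T|>0$, the densities $f_{U\mid X}(\cdot\mid x)$ and $f_U$ agree almost everywhere on $Q_U(\mathcal T)$. Hence $X$ is randomly assigned within a subpopulation of mass $|\mathcal T|$, the property Masten and Poirier call $\mathcal U$-independence. Such a model is informative about $\theta$ even when the quantiles are unknown.

**Proposition 1.** Take two structures in $\mathcal P(\mathcal T)$ with the same distribution of $X$ and with slopes $\theta$ and $\tilde\theta$. The squared Hellinger distance between their distributions of $(Y,X)$ is at least $c\,|\mathcal T|\,\|\theta-\tilde\theta\|^2$.

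One might therefore expect a root-$n$ estimator whenever $|\mathcal T|>0$. We will see that there need not be one.

## 3 Rates with Unknown Quantiles

### 3.1 A Two Step Estimator

For $\delta\in(0,1]$, a *$\delta$-window* is an open interval of length $\delta$ centered at a point of $\mathcal T$. Let $A$ be a disjoint union of $J$ such windows, with centers $\tau_1,\dots,\tau_J$. Set $\sigma=\delta/(6M)$ and split the sample in half.

1. Divide the first half into $\lceil C\log(2J)\rceil$ equal groups. For each $j$ and each group, maximize $\sum_i(Y_i-\tau_j)\mathbb 1(V_i+Z_i'b\ge q)$ over $\|b\|\le M$ and $|q|\le M$. Let $(\tilde\theta_j,\tilde q_j)$ be the coordinatewise median across groups. Define
$$\mathcal A=\{x:|v+z'\tilde\theta_j-\tilde q_j|<2\sigma\text{ for some }j\}.$$
2. Keep the observations in the second half with $X_i\in\mathcal A$. Using these, let $\hat\theta$ maximize
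$$\sum_{i\ne l}(Y_i-Y_l)\operatorname{sgn}\big(V_i-V_l+(Z_i-Z_l)'b\big)$$
over $\|b-\tilde\theta_1\|\le\sigma$.

Thus maximum score finds the observations for which independence nearly holds, and Han's rank correlation estimator is applied to them. By (2), the bias is governed by the average of $D$ over $A$. Define
$$B_n(A)=\frac1{|A|}\int_AD(u)\,du+\frac1{\sqrt{n|A|}},$$
and let $B_n(\delta)$ be the infimum of $B_n(A)$ over disjoint unions of $\delta$-windows.

### 3.2 Upper and Lower Bounds

**Theorem 2** (Average distance bounds).

1. If $A$ is a disjoint union of $J$ $\delta$-windows and $n\delta^3\ge C\log(2J)$, then $R_n(\mathcal T)\le CB_n(A)$. The two step estimator attains this bound.
2. If $a>0$ and $n^{-2/5}\le\delta\le n^{-1/3-a}$, then $R_n(\mathcal T)\ge c_a\min\{B_n(\delta),\,n^{-3/7}\}$.

The upper bound applies to windows slightly longer than $n^{-1/3}$, and the lower bound to windows slightly shorter. Combining them gives a formula for the rate.

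**Corollary 1.** Fix $\mathcal T$ and $\alpha\in(3/7,1/2]$. Then
$$R_n(\mathcal T)=n^{-\alpha+o(1)}\quad\text{if and only if}\quad B_n(n^{-1/3})=n^{-\alpha+o(1)}.$$

Consider $\alpha=1/2$. Up to factors $n^{o(1)}$, root-$n$ estimation is possible exactly when windows of length $n^{-1/3}$ can cover a nonnegligible set on which the average distance to $\mathcal T$ is at most $n^{-1/2}$. Positive measure does not ensure this.

## 4 Characterizing the Cube-Root Rate

Maximum score gives $R_n(\mathcal T)\le Cn^{-1/3}$ for every $\mathcal T$. We now determine when this exponent cannot be improved.

**Definition 3.** $\mathcal T$ is *nearly porous* if for every $a>0$ there is an $r_0>0$ such that every interval of length $r\le r_0$ contains a gap of length $r^{1+a}$.

**Theorem 3** (Cube-root characterization). Fix $\mathcal T$. If $\mathcal T$ is nearly porous, then $R_n(\mathcal T)=n^{-1/3+o(1)}$. Otherwise there is an $a>0$ such that $R_n(\mathcal T)\le n^{-1/3-a}$ for infinitely many $n$.

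The first claim rests on the following bound.

**Proposition 2.** For each integer $k\ge1$ there is a $c_k>0$ with the following property. Let $\lambda\in(0,1/2]$ and $\ell>0$. Suppose every interval of length $r\in[c_k\lambda^{k+1}\ell,\ \ell]$ contains a gap of length $\lambda r$. Suppose also that
$$\min\{\#\mathcal T,\,2/\ell\}\,(n\ell^3)^{k+1}\le c_k.$$
Then $R_n(\mathcal T)\ge c_k\lambda^{(k+1)^2}\ell$.

To see the idea, take any $k$ nearby values of the index. A small shift of the quantiles puts the first value in a gap. A smaller shift keeps it there and puts the second in a gap, and so on. Hence all $k$ values can lie in gaps at once, even if the gaps have small total measure. We use this to construct two priors, with different slopes, under which any $k$ nearby outcomes have the same joint distribution. When $\ell$ is small enough, interactions of higher order are too weak to detect. The choice probabilities in this construction are uniformly Lipschitz.

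## 5 Choosing Quantiles

### 5.1 Finitely Many Levels

**Theorem 4** (Placement of levels). Let $K\ge2$, possibly depending on $n$.

1. Suppose $\mathcal T$ consists of $K$ equally spaced points spanning $[\kappa,1-\kappa]$. Then for every $a>0$,
$$c_a\Big(\min\{K^{-1},n^{-1/3}K^{-a}\}+n^{-1/2}\Big)\le R_n(\mathcal T)\le C\Big(\min\{K^{-1},n^{-1/3}\}+n^{-1/2}\Big).$$
2. Every $\mathcal T$ with $K$ points has $R_n(\mathcal T)\ge c\big((nK)^{-1/3}+n^{-1/2}\big)$. This order is attained by $K$ equally spaced points spanning an interval of length $\min\{C(K^2/n)^{1/3},1/2\}$.

Spreading the levels across the distribution is the usual choice with a continuous outcome (Zou and Yuan 2008). With a binary outcome and $K\le n^{1/3}$, it does not improve the minimax rate by any power of $K$. For example, take $K$ of order $n^{1/3}$. Spreading the levels gives $n^{-1/3+o(1)}$, while clustering them gives $n^{-4/9}$.

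### 5.2 Sets of Positive Measure

Start with $[\kappa,1-\kappa]$. At stage $j=1,2,\dots$, remove an open interval of length $g_j$ from the middle of each of the $2^{j-1}$ remaining intervals. Let $\mathcal T$ be what is left. Below, $\zeta>0$ is small enough that at most half of the original length is removed. Constants may depend on $\zeta$ and $\gamma$.

**Corollary 2.**

1. If $g_j=\zeta2^{-j}j^{-2}$, then $R_n(\mathcal T)=n^{-1/3+o(1)}$.
2. If $g_j=\zeta2^{-\gamma j}$ with $\gamma>1$, then
$$\begin{aligned}
R_n(\mathcal T)&\asymp n^{-1/2}&&\text{for }\gamma>5/4,\\
R_n(\mathcal T)&=n^{-(2\gamma-1)/3+o(1)}&&\text{for }8/7\le\gamma\le5/4,\\
R_n(\mathcal T)&\ge cn^{-3/7}&&\text{for }\gamma<8/7.
\end{aligned}$$

Taking $\kappa=\zeta=0.003$ in part 1 gives $|\mathcal T|>0.99$. All of these sets have positive measure, so $R_n^*(\mathcal T)\asymp n^{-1/2}$ and proposition 1 applies. The slower rates are due entirely to not knowing the quantiles. Part 2 also shows that root-$n$ estimation does not require $\mathcal T$ to contain an interval.

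## 6 Conclusion

We studied how the set of restricted quantiles affects the precision attainable in a binary response model. When the quantiles are known, the size of the set determines the rate. When they are unknown, its arrangement at the scale $n^{-1/3}$ matters as well. Very large sets can be worth little more than a single quantile, while a small, tightly packed set can be worth much more. Researchers can weigh these gains against the restrictions on selection described by Masten and Poirier (2018).

Two questions remain. First, for general $\mathcal T$ we have not characterized the exponents in $(1/3,3/7]$, although theorem 4 covers that range for equally spaced levels. Second, our lower bounds are worst-case results under A1. Smoothness conditions like those of Horowitz (1992) would locate the quantiles more accurately and lead to different rates.

## A Preliminary Results

### Tools for the upper bounds

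We use three standard inequalities. In the first two, $\mathcal F$ is a class of functions with envelope $G$.

- **(E1)** If $\mathcal F$ is VC-subgraph, then $\mathbb E\sup_{\mathcal F}|\mathbb P_nf-\mathbb Ef|\le C\|G\|_2/\sqrt n$, where $C$ depends only on the VC index (van der Vaart and Wellner 1996, theorems 2.6.7 and 2.14.1).
- **(E2)** For general $\mathcal F$, that expectation is at most $Cn^{-1/2}\int_0^{\|G\|_2}\sqrt{1+\log N_{[\,]}(\rho)}\,d\rho$, where $N_{[\,]}$ is the $L^2$ bracketing number (ibid., theorem 2.14.2).
- **(E3)** Consider second order U-statistics whose kernels form a VC-subgraph class bounded by one. The degenerate terms of their Hoeffding decompositions have expected supremum at most $C/n$, where $C$ depends only on the VC index (Nolan and Pollard 1987, Sherman 1994).

We also use the following peeling bound. Let $\hat\theta$ maximize a random criterion $S_n$, with mean $S$, over a set containing $\theta$. Suppose $S(\theta)-S(b)\ge\Lambda\|b-\theta\|^2$ for all $b$ in this set with $\|b-\theta\|\ge r$. Suppose the expected supremum of $|(S_n-S)(b)-(S_n-S)(\theta)|$ over $\|b-\theta\|\le\rho$ is at most $\Psi(\rho)$ for $\rho\ge r$. Markov's inequality on dyadic shells gives
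$$\mathbb P(\|\hat\theta-\theta\|>r)\le\sum_{i\ge0}\frac{\Psi(2^{i+1}r)}{\Lambda4^ir^2}.\tag{3}$$

Finally, A1.3 implies that for $\tau\in\mathcal T$,
$$\operatorname{sgn}(\pi(x)-\tau)=\operatorname{sgn}(w-q_\tau),\qquad|\pi(x)-\tau|\ge M^{-1}\min\{|w-q_\tau|,M^{-1}\}.\tag{4}$$

**Lemma 1.** For $\tau\in\mathcal T$, $\|b\|\le M$, and $|q|\le M$, let $S_\tau(b,q)=\mathbb E[(Y-\tau)\mathbb 1(V+Z'b\ge q)]$. Then
$$S_\tau(\theta,q_\tau)-S_\tau(b,q)\ge c\big(\|b-\theta\|^2+|q-q_\tau|^2\big).$$
For every $n\ge1$, a maximizer of the sample analog is within $Cn^{-1/3}$ of $(\theta,q_\tau)$ with probability at least $3/4$.

*Proof.* Let $\xi=Z'(b-\theta)-(q-q_\tau)$, so that $|\xi|\le4M$. Given $Z$, the two indicators differ when $W$ lies in an interval of length $|\xi|$ with endpoint $q_\tau$. By (4) and A1.3, the difference in criteria is at least $c\,\mathbb E\min\{|\xi|,1/M\}^2\ge c\,\mathbb E\xi^2$. A1.2 gives the first claim.

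Within distance $\rho$ of $(\theta,q_\tau)$, the differences of the summands form a VC-subgraph class with envelope $\mathbb 1(|W-q_\tau|\le2\rho)$. By (E1) we may take $\Psi(\rho)=C\sqrt{\rho/n}$. Then (3) is at most $C(nr^3)^{-1/2}$. ∎

### Tools for the lower bounds

All lower bounds use one design: $V$ is uniform on $[\kappa/2,1-\kappa/2]$, and $Z$ is independent of $V$ and uniform on the signed unit vectors $\pm e_1,\dots,\pm e_d$.

**Lemma 2.** Let $\theta=\varepsilon e_1$ with $0\le\varepsilon\le\kappa/16$. Let $F$ be a cdf on $[0,1]$ with density in $[1/2,2]$ and $|F(u)-u|\le\kappa/16$. Let $\pi$ be a measurable function with $|\pi(x)-v|\le\kappa/16$ and
$$|\pi(x)-F(w)|\le\tfrac12D(F(w)).\tag{5}$$
Then some structure in $\mathcal P(\mathcal T)$ has slope $\theta$, choice probability $\pi$, and $q_\tau=F^{-1}(\tau)$ for $\tau\in\mathcal T$.

*Proof.* Let $D_0$ be the distance to $\mathcal T\cup\{0,1\}$. We have $F(w)\in[3\kappa/8,1-3\kappa/8]$ and $|\pi(x)-F(w)|\le3\kappa/16$. With (5), this lets us write $\pi(x)=F(w)+\mu(x)D_0(F(w))$ with $|\mu(x)|\le1/2$. Set
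$$F_{U\mid X}(u\mid x)=F(u)+\mu(x)D_0(F(u)).$$
This is a cdf on $[0,1]$ with density in $[1/4,3]$. It equals $\tau$ at $F^{-1}(\tau)$ for each $\tau\in\mathcal T$, and it equals $\pi(x)$ at $w$. Finally, $I\subseteq[13\kappa/16,1-13\kappa/16]$, which lies in the support of the uniform variable $W\mid Z$. So A1 holds. ∎

In our constructions $\varepsilon$, $F(u)-u$, and $\pi(x)-v$ tend to zero uniformly. Hence only (5) and the density of $F$ need checking.

Suppose two priors on $\mathcal P(\mathcal T)$ have $\theta=0$ and $\theta=\eta e_1$, and their sample distributions are at total variation distance below $1/2$. Then $R_n(\mathcal T)\ge\eta/2$, since a more accurate estimator would give a test with both error probabilities at most $1/4$. We bound total variation through the Kullback–Leibler divergence (KL), using Pinsker's inequality.

Let $\pi$ and $\tilde\pi$ be jointly distributed random functions, both within $\kappa/16$ of $v$. By convexity, their sample distributions satisfy
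$$\mathrm{KL}\le Cn\,\mathbb E(\pi(X)-\tilde\pi(X))^2.\tag{6}$$
The next lemma gives a finer bound.

**Lemma 3.** Let $\ell\le n^{-1/3}$, and let $H_1,\dots,H_J$ be disjoint intervals of length at most $\ell$. Let $\pi$ and $\tilde\pi$ be random functions within $\kappa/16$ of $v$, with a common mean $\bar\pi$. Suppose each of them

- differs from $\bar\pi$ by at most $\ell$,
- equals $\bar\pi$ when $v\notin\bigcup_jH_j$, and
- has independent restrictions to the sets $\{v\in H_j\}$.

When $v_1,\dots,v_i\in H_j$, let
$$\Delta_{j,i}(x_1,\dots,x_i)=\mathbb E\prod_{l=1}^i(\pi-\bar\pi)(x_l)-\mathbb E\prod_{l=1}^i(\tilde\pi-\bar\pi)(x_l),$$
and otherwise let $\Delta_{j,i}=0$. Then, with norms in $L^2(\mathbb P_X^{\otimes i})$,
$$\mathrm{KL}\le C\sum_j\sum_{i\ge2}\frac{(Cn)^i}{i!}\|\Delta_{j,i}\|^2.$$

*Proof.* Given the regressors, outcomes in different intervals are independent, so KL is a sum over $j$. Fix $j$, and suppose $N$ observations have $V_l\in H_j$. Take as reference distribution independent Bernoulli outcomes with means $\bar\pi_l=\bar\pi(X_l)$. Let $\xi_l=(Y_l-\bar\pi_l)/(\bar\pi_l(1-\bar\pi_l))$, so that $|\xi_l|\le4/\kappa$. The likelihood ratio of the first mixture is
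$$L=\mathbb E_\pi\prod_l\big(1+\xi_l(\pi-\bar\pi)(X_l)\big),$$
and $\tilde L$ is defined likewise.

Jensen's inequality, the bound $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $\mathbb E\tilde\pi=\bar\pi$ give $\tilde L\ge e^{-CN\ell^2}$. Products of the $\xi_l$ over distinct sets $S$ of observations are orthogonal under the reference distribution. Bounding KL by the chi-square divergence, the contribution of $H_j$ is therefore at most
$$\mathbb E_{\rm ref}\frac{(L-\tilde L)^2}{\tilde L}\le e^{CN\ell^2}\sum_{\#S\ge2}C^{\#S}\,\Delta_{j,\#S}(X_S)^2.$$

Now average over the regressors. There are at most $n^i/i!$ sets of size $i$. The observations in $S$ contribute at most $C^i$ to the exponential factor. The others contribute at most $\big(1+2\ell(e^{C\ell^2}-1)\big)^n\le e^{Cn\ell^3}\le C$ in expectation. ∎

## B Proofs

### Proofs for section 2

*Proof of theorem 1.* Write $\varepsilon=\varepsilon_n$. Since $|\mathcal T^\varepsilon|\ge2\varepsilon$, we have $\varepsilon\le n^{-1/3}$.

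**Lower bound.** Let $\eta=c_0\varepsilon$ with $c_0\le1/3$, and let $F(u)=u$. Compare $\theta=0$ and $\pi(x)=v$ with
$$\theta=\eta e_1,\qquad\pi(x)=v+\eta z_1\mathbb 1(D(v)\le3\eta).$$
Condition (5) holds for the second pair, because either $\pi(x)=w$, or $|\pi(x)-w|\le\eta$ and $D(w)\ge2\eta$. Both structures have $q_\tau=\tau$ on $\mathcal T$. By (6), $\mathrm{KL}\le Cn\eta^2|\mathcal T^\varepsilon|=Cc_0^2$. Choose $c_0$ small.

**Upper bound.** Let $\tau_1,\dots,\tau_J$ be a maximal $\varepsilon$-separated subset of $\mathcal T$. Then $J\varepsilon\le|\mathcal T^\varepsilon|\le4J\varepsilon$, so $nJ\varepsilon^3\asymp1$. Over $\|b\|\le M$, maximize the sample mean of
$$m_b=\sum_j(Y-\tau_j)\mathbb 1(V+Z'b\ge q_{\tau_j}).$$
By lemma 1 we may take $\Lambda=cJ$. If $\|\tilde b-b\|\le\rho$, then
$$|m_{\tilde b}-m_b|\le G_{b,\rho}\equiv\sum_j\mathbb 1(|V+Z'b-q_{\tau_j}|\le\rho).$$
The $q_{\tau_j}$ are $\varepsilon/M$-separated, so $\mathbb EG_{b,\rho}^2\le\sup G_{b,\rho}\cdot\mathbb EG_{b,\rho}\le C(1+\rho/\varepsilon)J\rho$.

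For $\rho\ge\varepsilon$, the class $\{m_b-m_\theta:\|b-\theta\|\le\rho\}$ thus has an envelope of norm at most $\Gamma=C\rho\sqrt{J/\varepsilon}$. For $t\le1$, a $t^2\rho$-net of parameters gives $(C/t^2)^d$ brackets of size $Ct\Gamma$. By (E2) we may take $\Psi(\rho)=C\rho\sqrt{J/(n\varepsilon)}$. For $r\ge\varepsilon$, (3) is then at most $C/(r\sqrt{nJ\varepsilon})\le C\varepsilon/r$. ∎

*Proof of proposition 1.* Let $\tau\in\mathcal T$, and let $x$ satisfy $v+z'\theta=q_\tau$. Then $\pi(x)=\tau$. Applying (4) to the second structure and using A1.1,
$$|\tilde\pi(x)-\tau|\ge c\,|q_\tau-\tilde q_\tau+z'(\tilde\theta-\theta)|.$$
The mean square of the right side over $Z$ is at least $c\|\tilde\theta-\theta\|^2$. The density of $W\mid Z$ is at least $1/M$ on $Q_U(\mathcal T)$, a set of measure at least $|\mathcal T|/M$. Hence $\mathbb E(\pi(X)-\tilde\pi(X))^2\ge c|\mathcal T|\|\tilde\theta-\theta\|^2$. The squared Hellinger distance is at least a constant times the left side. ∎

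### Proofs for section 3

*Proof of theorem 2, part 1.*

**Step 1: The first stage.** Write $q_j=q_{\tau_j}$. By lemma 1, each group's estimate has error at most $C(\log(2J)/n)^{1/3}$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $7/8$ this holds for a majority of groups, for every $j$. The coordinatewise medians then have errors of the same order. The condition on $\delta$ gives
$$\|\tilde\theta_j-\theta\|+|\tilde q_j-q_j|\le\sigma\quad\text{for all }j.$$
Condition on a first half of the sample for which this holds. Then
$$\bigcup_j\{|w-q_j|<\sigma\}\subseteq\mathcal A\subseteq\bigcup_j\{|w-q_j|<3\sigma\}.$$
The interval $(q_j-3\sigma,q_j+3\sigma)$ lies in $I$, and $F_U$ maps it into the $j$th window. So these intervals are disjoint, and $\mathbb P(X\in\mathcal A)\le6M\sigma J=|A|$. By (2) and a change of variables,
$$\mathbb E\big[\mathbb 1_{\mathcal A}(X)\,|\pi(X)-F_U(W)|\big]\le C\int_AD.\tag{7}$$
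The second stage maximizes over a set which contains $\theta$ and lies within $2\sigma$ of it.

**Step 2: The population criterion.** The second stage criterion is proportional to the U-statistic with kernel
$$h_b=\mathbb 1_{\mathcal A}(X_1)\mathbb 1_{\mathcal A}(X_2)(Y_1-Y_2)\operatorname{sgn}(W_1-W_2+\xi),\qquad\xi=(Z_1-Z_2)'(b-\theta).$$
Let $S(b)=\mathbb Eh_b$ and $\rho=\|b-\theta\|$, so that $|\xi|\le2\rho\le4\sigma$. Let $E$ be the event that $X_1,X_2\in\mathcal A$ and $W_1-W_2$ lies between $0$ and $-\xi$. Then
$$S(\theta)-S(b)=2\,\mathbb E\big[\mathbb 1_E\,(\pi(X_1)-\pi(X_2))\operatorname{sgn}(W_1-W_2)\big].$$

Replace $\pi(X_i)$ by $F_U(W_i)$. The integrand becomes $\mathbb 1_E|F_U(W_1)-F_U(W_2)|$. The event $E$ includes the event that $|W_2-q_j|<\sigma/2$ for some $j$ and $W_1-W_2$ lies between $0$ and $-\xi/8$. Integrating over this smaller event gives at least $cJ\sigma\,\mathbb E\xi^2\ge c|A|\rho^2$.

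Given either $X_1$ or $X_2$, the probability that $|W_1-W_2|\le2\rho$ is at most $4M\rho$. So by (7) the replacement costs at most $C\rho\int_AD$. Therefore
$$S(\theta)-S(b)\ge c|A|\rho^2\quad\text{whenever}\quad\rho\ge\frac C{|A|}\int_AD.$$

**Step 3: Sampling error.** Let $\bar h_b=\mathbb E[h_b\mid Y_1,X_1]$. Since $V_2+Z_2'b$ has density at most $M$,
$$|\bar h_b-\bar h_{\tilde b}|\le C\|b-\tilde b\|\,\mathbb 1_{\mathcal A}(X_1).$$
Hence $\{\bar h_b-\bar h_\theta:\|b-\theta\|\le\rho\}$ has an envelope of norm at most $C\rho\sqrt{|A|}$. For $t\le1$ it is covered by $(C/t)^d$ brackets of size $Ct\rho\sqrt{|A|}$. The kernels are a fixed function times the sign of an affine function of $b$, so they form a VC-subgraph class whose index depends only on $d$. By (E2) and (E3) we may take
$$\Psi(\rho)=C\big(\rho\sqrt{|A|/n}+1/n\big).$$
Then (3) is at most $C/(r\sqrt{n|A|})+C/(r^2n|A|)$. This is below $1/8$ when $r$ is a large multiple of $B_n(A)$. ∎

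*Proof of theorem 2, part 2.* Choose an integer $k\ge1$ with $3a(k+1)>1/7$. Constants in this proof may depend on $k$. Let
$$\eta=c_0\min\{B_n(\delta),n^{-3/7}\},$$
where $c_0\le1/(24(k+1))$ is chosen later. Note that $\eta/\delta\le n^{-1/35}$.

**Step 1: Few cells are close to $\mathcal T$ on average.** Partition the line into cells of length $2\delta$. Call a cell *tight* if the average of $D$ over it is below $6(k+1)\eta$, and *loose* otherwise.

The middle half of a tight cell meets $\mathcal T$, since otherwise the average would be at least $\delta/8$. So a tight cell contains a $\delta$-window on which $D$ averages at most $12(k+1)\eta\le B_n(\delta)/2$. If there are $N\ge1$ tight cells, it follows that $B_n(\delta)\le B_n(\delta)/2+(nN\delta)^{-1/2}$. Hence
$$nN\delta\eta^2\le4c_0^2,\tag{8}$$
which also holds if $N=0$.

On a loose cell let $\omega=D/\bar D$, where $\bar D$ is the cell average. If $m$ is the supremum of $D$ on the cell, then $2\delta\bar D\ge m\min\{m,\delta\}/2$, because $D$ is 1-Lipschitz. Thus $\omega$ averages to one on each loose cell, and
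$$\omega\le\frac D{6(k+1)\eta},\qquad\omega\le4\sqrt{\delta/\eta}.\tag{9}$$

**Step 2: Random quantiles.** In the rest of this proof let $\sigma=8(k+1)^3\delta$, and define knots $u_j=4\sigma j$. Let $\varphi_j$ be the tent function of height one on $[u_{j-1},u_{j+1}]$. For $u_j\in[\kappa/4,1-\kappa/4]$, draw $s_j$ independently and uniformly from $[-\sigma,\sigma]$. Set
$$F(u)=u+\sum_js_j\varphi_j(u),\qquad t(x)=F(v+\eta z_1)-F(v).$$
Then $F$ has slope in $[1/2,3/2]$, $|F(u)-u|\le\sigma$, and $|t|\le3\eta/2$. By lemma 2, $F(v)+t(x)$ is the choice probability of a structure with $\theta=\eta e_1$. This defines the first prior.

**Step 3: Imitating $t$ by selection.** Call $v$ *regular* if $[v-\sigma,v+\sigma]$ meets only loose cells. The irregular points have measure at most $CN\delta$. Let $j(v)$ index a knot nearest to $v$.

Fix $x$ with $v$ regular. Let $\mathbb E'$ denote expectation over $s_{j(v)}$ alone. Under $\mathbb E'$, $F(v)$ is uniform on a subinterval of $[v-\sigma,v+\sigma]$ of length at least $\sigma$.

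Let $p$ be a polynomial of degree at most $k$ in $s_{j(v)}$, or equivalently in $F(v)$. Expanding in Legendre polynomials gives $\sup p^2\le(k+1)^2\,\mathbb E'p^2$, where the supremum is over this subinterval. On a cell contained in the subinterval, $|\int(\omega-1)p^2|$ is at most $2\delta$ times the oscillation of $p^2$. These oscillations sum to at most $2k\sup p^2$. Each of the two partial cells contributes at most $2\delta\sup p^2$. Therefore
$$\big|\mathbb E'[(\omega(F(v))-1)p^2]\big|\le\frac{4(k+1)\delta}\sigma\sup p^2\le\tfrac12\,\mathbb E'p^2.\tag{10}$$

So $\mathbb E'[\omega(F(v))p^2]$ is a positive definite form on these polynomials. There is then a unique polynomial $p_x$ of degree at most $k$ such that
$$\mathbb E'[\omega(F(v))\,p_x\,p]=\mathbb E'[t(x)\,p]\quad\text{for all such }p.\tag{11}$$
Its coefficients depend on $x$ and on the other $s_j$. Taking $p=p_x$ and using (10) gives $\mathbb E'p_x^2\le9\eta^2$. Hence $\sup|p_x|\le3(k+1)\eta$.

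Let $\beta(x)=\omega(F(v))\,p_x(s_{j(v)})$ for regular $v$, and $\beta(x)=0$ otherwise. By (9), $|\beta(x)|\le D(F(v))/2$ and $|\beta(x)|\le C\sqrt{\eta\delta}$. By lemma 2, $F(v)+\beta(x)$ is the choice probability of a structure with $\theta=0$. This defines the second prior.

**Step 4: Interpolating between the priors.** For $r=0,1,2,3$, let
$$\pi_r(x)=\begin{cases}F(v)+t(x)&\text{if $v$ is regular and }(j(v)\bmod3)<r,\\F(v)+\beta(x)&\text{otherwise.}\end{cases}$$
Then $\pi_0$ is the second prior, and $\pi_3$ differs from the first only at irregular $v$. By (6) and (8), the KL divergence between $\pi_3$ and the first prior is at most $Cc_0^2$. Choose $c_0$ so that the corresponding total variation distance is at most $1/4$. It remains to show that the distance between $\pi_r$ and $\pi_{r+1}$ tends to zero for $r=0,1,2$.

**Step 5: Comparing $\pi_r$ and $\pi_{r+1}$.** Condition on all $s_j$ with $j\not\equiv r\pmod3$. It suffices to bound the conditional divergence uniformly. For $j\equiv r$, let $H_j=[u_j-6\sigma,u_j+6\sigma)$. The variable $s_j$ affects $F(v)$, $t(x)$, and $\beta(x)$ only when $|v-u_j|\le4\sigma+\eta$. So the restrictions to different $H_j$ are independent, and the functions are nonrandom elsewhere.

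Let $g=\pi_{r+1}-\pi_r$. On $H_j$, it equals $t-\beta$ where $v$ is regular and $j(v)=j$, and it is zero elsewhere. By (11), and by (10) with $p=1$,
$$\mathbb E[g(x)s_j^i]=0\ \text{ for }0\le i\le k,\qquad\mathbb E|g(x)|\le C\eta.\tag{12}$$
In particular, $\pi_r$ and $\pi_{r+1}$ have the same mean $\bar\pi$. Lemma 3 applies with $\ell=C\delta$.

On $H_j$ write $\pi_r-\bar\pi=s_j\varphi_j+f$, where $f$ is $\pi_r-F(v)$ minus its mean. Take norms and inner products in $L^2(\mathbb P_X)$ restricted to $\{v\in H_j\}$. Since $\omega$ averages to one on loose cells, the integral of $\omega(F(v))$ over regular $v\in H_j$ is at most $C\delta$. With (9), this gives $\|\beta\|^2\le C\eta^2\delta\sqrt{\delta/\eta}$. Hence, for every value of $s_j$,
$$\|s_j\varphi_j\|^2\le C\delta^3,\qquad\|f\|^2+\|g\|^2\le C(\eta\delta)^{3/2}\le C\delta^3.$$
Let a star mark evaluation at an independent copy of $s_j$. By (12), $\mathbb E|\langle g,g^*\rangle|\le C\eta^2\delta$.

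Now expand
$$\Delta_{j,i}=\mathbb E\big[(s_j\varphi_j+f+g)^{\otimes i}-(s_j\varphi_j+f)^{\otimes i}\big]$$
into at most $3^i$ terms $\mathbb E[y_1\otimes\dots\otimes y_i]$, each with at least one factor $g$. Such a term has squared norm $\mathbb E\prod_l\langle y_l,y_l^*\rangle$. Keep one factor $\langle g,g^*\rangle$ and bound the others by Cauchy–Schwarz. There are two cases.

- All other factors are $s_j\varphi_j$. By (12), the term vanishes if $i\le k+1$. For larger $i$, its squared norm is at most $C\eta^2\delta(C\delta^3)^{i-1}$.
- Some other factor is $f$ or $g$. Then the squared norm is at most $C\eta^2\delta(\eta\delta)^{3/2}(C\delta^3)^{i-2}$.

There are at most $C/\delta$ intervals $H_j$, and $n\delta^3\le n^{-3a}$. Lemma 3 gives
$$\mathrm{KL}\le C\big(n^2\eta^{7/2}\delta^{3/2}+n\eta^2(n\delta^3)^{k+1}\big)\le C\big(n^{-3a/2}+n^{1/7-3a(k+1)}\big),$$
where the second inequality uses $\eta\le n^{-3/7}$. This tends to zero, so $R_n(\mathcal T)\ge\eta/2$ for large $n$. ∎

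*Proof of corollary 1.* Let $\rho_m=B_m(m^{-1/3})$. Apply theorem 2 with $\delta=m^{-1/3}$. There are at most $2m^{1/3}$ disjoint windows, and $B_n(\delta)$ is nonincreasing in $n$. Hence
$$R_n\le C\rho_m\ \text{ if }n\ge Cm\log m,\qquad R_n\ge c_a\min\{\rho_m,n^{-3/7}\}\ \text{ if }n^{1+3a}\le m\le n^{6/5}.$$
If $\rho_m=m^{-\alpha+o(1)}$, take $m=\lfloor n/\log^2n\rfloor$ in the first bound and $m=\lceil n^{1+3a}\rceil$ in the second. Then let $a\to0$.

If $R_n=n^{-\alpha+o(1)}$, take $n=\lceil m\log^2m\rceil$ in the first bound and $n=\lfloor m^{1/(1+3a)}\rfloor$ in the second. Since $\alpha>3/7$, the minimum must eventually equal $\rho_m$. Again let $a\to0$. ∎

### Proofs for section 4

*Proof of proposition 2.* For small $c_k$, the hypothesis implies $2\ell\le n^{-1/3}$. In this proof let
$$\sigma=\frac{\lambda\ell}{100},\qquad h=\frac{\lambda^k\sigma}{4(k+1)}.$$
For small $c_k$, the gap condition covers all $r\in[h,\ell]$.

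**Step 1: A family of structures.** In each interval $(j\ell,(j+1)\ell)$ choose a gap of length $\lambda\ell$, with midpoint $m_j$. Call the block $[m_j,m_{j+1})$ *active* if it meets $\mathcal T$. Blocks have length at most $2\ell$, and at most $J=\min\{\#\mathcal T,2/\ell\}$ are active.

Consider an active block $H$. Let $\psi(u)=\min\{1,4\operatorname{dist}(u,H^c)/(\lambda\ell)\}$. Take tent functions $\chi_1,\dots,\chi_N$ on a grid of mesh $h/2$ which sum to one on $H$, with $N\le5\ell/h$. Say a shift $s$ *frees* $i$ if $D(v+s)\ge h$ for all $v$ in the support of $\chi_i$. Define the compact sets
$$\mathcal B=[-\sigma,\sigma]\times[-h/4,h/4]^N,\qquad\Omega=\{(s,t)\in\mathcal B:t_i=0\text{ unless $s$ frees }i\}.$$
Let $\iota=(0,1,\dots,1)$ and $\varepsilon\in[0,h/4]$. For each active block choose $(s,t)\in\Omega+\varepsilon\iota$, and on that block set
$$F(u)=u+s\psi(u),\qquad\pi(x)=v+\psi(v)\Big(s+z_1\sum_it_i\chi_i(v)\Big).$$
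Elsewhere set $F(u)=u$ and $\pi(x)=v$. The slope of $F$ is within $0.04$ of one. We verify (5) for $\theta=\varepsilon e_1$.

- Suppose $v$ is in an inactive block or within $\lambda\ell/3$ of some $m_j$. Then $D(v)\ge\lambda\ell/6\ge16\sigma$. Both $\pi(x)$ and $F(w)$ are within $2\sigma$ of $v$, so (5) holds.
- Otherwise $\psi(v)=\psi(w)=1$, so $\pi(x)-F(w)=z_1\sum_i(t_i-\varepsilon)\chi_i(v)$. This is at most $h/4$ in absolute value. If it is nonzero, then $s$ frees some $i$ with $\chi_i(v)>0$, and so $D(F(w))\ge3h/4$. Again (5) holds.

By lemma 2, each such choice gives a structure in $\mathcal P(\mathcal T)$ with slope $\varepsilon e_1$.

**Step 2: Any $k$ indices can be freed together.** Take $k$ indices, and points $v_1,\dots,v_k$ in the supports of the corresponding $\chi_i$. Let $E_0$ be any interval of length $\sigma/(k+1)$. By the gap condition we can choose, in turn, open intervals $E_l\subseteq E_{l-1}$ with $|E_l|=\lambda|E_{l-1}|$ such that $v_l+E_l$ is a gap. Then $|E_k|=4h$. The midpoint $s$ of $E_k$ has $D(v_l+s)\ge2h$ for every $l$. Each support has length $h$, so $s$ frees all $k$ indices.

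Divide $[-\sigma,\sigma]$ into $2(k+1)$ equal intervals and apply this argument to alternate ones. We obtain $k+1$ shifts, at least $\sigma/(k+1)$ apart, each of which frees all $k$ indices.

**Step 3: Polynomials are controlled by their values on $\Omega$.** Let $\Phi(s,t)$ have total degree at most $k$, and let $\mu=\max_\Omega|\Phi|$. For $S\subseteq\{1,\dots,N\}$, let $t_S$ be $t$ with the coordinates outside $S$ set to zero.

Let $(s,t)\in\mathcal B$ and $\#S\le k$. By step 2, $|\Phi(\cdot,t_S)|\le\mu$ at $k+1$ separated shifts. Lagrange interpolation gives $|\Phi(s,t_S)|\le C_k\mu$. Each monomial of $\Phi$ involves at most $k$ of the $t_i$, so inclusion–exclusion gives
$$\Phi(s,t)=\sum_{\#S\le k}\ \sum_{S'\subseteq S}(-1)^{\#(S\setminus S')}\Phi(s,t_{S'}).$$
There are at most $(3N)^k$ terms. Hence $\max_{\mathcal B}|\Phi|\le C_kN^k\mu$.

All norms on univariate polynomials of degree at most $k$ are equivalent. Restricting $\Phi$ to lines through the origin therefore gives $\max_{2\mathcal B}|\Phi|\le C_kN^k\mu$. For $y\in\Omega$, the segment $\{y+u\iota:|u|\le h/4\}$ lies in $2\mathcal B$. Restricting $\Phi$ to it gives
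$$|\Phi(y+\eta\iota)-\Phi(y)|\le C_k\frac\eta hN^k\mu\qquad\text{for }0\le\eta\le h/4.$$
Let $\eta$ be a multiple of $h(h/\ell)^k$, with the multiple depending only on $k$ and small enough that the right side is at most $\mu$. This $\eta$ is the same for all blocks. It equals $\lambda^{(k+1)^2}\ell$ times a constant depending on $k$.

**Step 4: Matching moments.** We claim that there are distributions on $\Omega$ and on $\Omega+\eta\iota$ with the same moments up to order $k$.

The two sets of attainable moment vectors are compact and convex. If they were disjoint, separation would give a polynomial $\Phi$ of degree at most $k$ with $\max_\Omega\Phi<\min_{\Omega+\eta\iota}\Phi$. After adding a constant, $\max_\Omega\Phi=-\min_\Omega\Phi=\mu$. At a minimizer $y\in\Omega$ we would have $\Phi(y+\eta\iota)-\Phi(y)>2\mu$. This contradicts step 3.

**Step 5: The two priors.** Draw $(s,t)$ independently across active blocks, either always from the distribution on $\Omega$ or always from the one on $\Omega+\eta\iota$. By step 1, this gives priors with $\theta=0$ and $\theta=\eta e_1$.

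Since $\pi$ is affine in $(s,t)$, the priors have the same mean and $\Delta_{j,i}=0$ for $i\le k$. For every $i$, $\|\Delta_{j,i}\|^2\le(C\ell^3)^i$. Lemma 3, applied with $2\ell$, gives
$$\mathrm{KL}\le CJ(n\ell^3)^{k+1}\le Cc_k.$$
For small $c_k$ we conclude that $R_n(\mathcal T)\ge\eta/2$. ∎

*Proof of theorem 3.* Suppose $\mathcal T$ is nearly porous. Fix $k$ and $0<a<1/(k+1)$. Let $\ell$ be a small multiple of $n^{-(k+1)/(3k+2)}$, so that $(2/\ell)(n\ell^3)^{k+1}\le c_k$. Let $\lambda=\ell^a$.

For large $n$ we have $c_k\lambda^{k+1}\ell\ge\ell^2$. Moreover, every interval of length $r\in[\ell^2,\ell]$ contains a gap of length $r^{1+a/2}\ge\lambda r$. Proposition 2 gives $R_n\ge c_k\ell^{1+a(k+1)^2}$. Letting $a\to0$ and then $k\to\infty$ shows that $R_n\ge n^{-1/3-o(1)}$. Lemma 1 gives $R_n\le Cn^{-1/3}$.

Suppose instead that $\mathcal T$ is not nearly porous. Then for some $a>0$ there are intervals of arbitrarily small length $r$ with no gap of length $r^{1+a}$. For small $r$, the middle third of such an interval meets $\mathcal T$. On an $(r/3)$-window centered there, $D\le r^{1+a}$.

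Take $n=\lceil r^{-3-2a}\rceil$. Then $nr^3\to\infty$ and $(nr)^{-1/2}\le r^{1+a}$. Part 1 of theorem 2 gives
$$R_n\le Cr^{1+a}\le Cn^{-(1+a)/(3+2a)},$$
and $(1+a)/(3+2a)>1/3$. ∎

### Proofs for section 5

*Proof of theorem 4.* Suppose $K$ equally spaced points span an interval of length $\delta$. On the $\delta$-window centered at a point nearest its midpoint, $D\le\delta/K$. So if $n\delta^3\ge C$, part 1 of theorem 2 gives
$$R_n\le C\big(\delta/K+(n\delta)^{-1/2}\big).$$
With $\delta=1-2\kappa$, this and lemma 1 give the upper bound in part 1. With $\delta=\min\{C(K^2/n)^{1/3},1/2\}$, it gives the attainment claim in part 2.

Any set of $K$ points has $|\mathcal T^{\varepsilon_n}|\le\min\{2K\varepsilon_n,2\}$. Since $R_n\ge R_n^*$, theorem 1 gives the lower bound in part 2. This also gives the term $n^{-1/2}$ in part 1.

For the remaining term, choose $k$ with $1/(3k+3)\le a$. Let $\ell$ be a small multiple of $\min\{K^{-1},n^{-1/3}K^{-a}\}$. Then $K(n\ell^3)^{k+1}\le c_k$. Every interval of length $r\le\ell$ contains at most one point of $\mathcal T$, and hence a gap of length $r/2$. Apply proposition 2 with $\lambda=1/2$. ∎

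*Proof of corollary 2.* Let $L=1-2\kappa$. The intervals remaining after stage $j$ have length $L_j\in[2^{-j}L/2,\,2^{-j}L]$. Given a small $\delta$, let $j$ be the smallest integer with $2^{-j}<\delta/2$. Every $\delta$-window contains the stage $j$ interval in which its center lies. It therefore contains a gap of length $g_{j+1}$.

**Part 1.** The middle half of an interval of length $r$ is either a gap or contains the center of an $(r/2)$-window. In both cases the interval contains a gap of length $cr/\log^2(1/r)$. So $\mathcal T$ is nearly porous, and theorem 3 applies.

**Part 2.** Every $\delta$-window contains a gap of length $c\delta^\gamma$, so $D$ averages at least $c\delta^{2\gamma-1}$ on it. Also $|A|\le2$ for every union of windows.

For the reverse bound, let $j$ be the largest integer with $L_j\ge4\delta$. Since $L_{j+1}\ge L_j/4$, we have $L_j<16\delta$ and $L_{j+1}\ge\delta$. In each stage $j$ interval, center a $\delta$-window at the left endpoint of its middle gap. These windows lie inside their intervals, and their total length is $2^j\delta\ge1/64$. The integral of $D$ over one stage $j$ interval is
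$$\sum_{i>j}2^{i-j-1}g_i^2/4\le C\delta^{2\gamma}.$$
Hence, for small $\delta$,
$$B_n(\delta)\asymp\delta^{2\gamma-1}+n^{-1/2}.$$
Apply part 1 of theorem 2 with $\delta=C(\log n/n)^{1/3}$, and part 2 with $\delta=n^{-1/3-a}$ for arbitrarily small $a$. The three cases follow because $(2\gamma-1)/3$ equals $1/2$ at $\gamma=5/4$ and equals $3/7$ at $\gamma=8/7$. ∎
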